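\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ch}{Ch}

\title{Sharp worst-case rates of local Schwarz methods for heat conduction in composites with thermal contact resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thermal contact resistance (TCR) gives optimized Schwarz methods a mesh-independent convergence factor. We determine how much further they can be accelerated in the worst case. We study, at the continuous level, two-subdomain methods that start from zero and use local, nonnegative transmission operators of Robin or higher order. Variable parameters and Krylov acceleration are allowed, provided that parameters, weights and iterates obey some bound independent of the composite. Consider two adjacent unit cubes in $\mathbb R^d$ with TCR $R_c$ and variable conductivities bounded only from below, by $\kappa_1^0\ge\kappa_2^0$. The best relative energy error that can be guaranteed after $n$ iterations lies between $(1+2^{d+8}\Delta_n)^{-n}$ and $2(1+\Delta_n/60)^{-n}$, where
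\[
\Delta_n^2=\big(1+R_c\kappa_1^0n^{1/(d-1)}\big)\big(1+R_c\kappa_2^0n^{1/(d-1)}\big)-1 .
\]
Thus the average convergence factor can decay like $n^{-1/(d-1)}$ but no faster, and for small TCR halving the error takes of order $(R_c\kappa_1^0)^{-(d-1)/(2d-1)}$ iterations. The lower bound comes from a highly conducting thread stitched through the interface. For two homogeneous materials of arbitrary polygonal shape, with mixed outer boundary conditions and a given lower bound on the Steklov eigenvalues, we find the best guarantee exactly. Its rate equals the known Fourier rate of the scaled Robin condition if the conductivities agree, and is strictly worse otherwise.
\end{abstract}

\section{Introduction}
Two solids pressed together touch only on part of their common surface. Heat crossing the joint meets a thermal contact resistance (TCR), and the temperature jumps by an amount proportional to the flux. For composites this leads to an elliptic interface problem. It is natural to split this problem by material, so that each material keeps its own solver and only interface data are exchanged.

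Nonoverlapping iterations based on Robin data go back to Lions \cite{Lions}, and tuning their parameters gives the optimized Schwarz method (OSM) \cite{Gander}. Under perfect contact, suitably scaled parameters profit from a jump in conductivity \cite{GD,GV,NaXu}. Conductivities that vary inside the subdomains are treated in \cite{GuKwok}. Zhang, Zhang, Wang and Xu \cite{ZZWX} extended the OSM to a TCR $R_c>0$ and optimized a scaled Robin condition for two homogeneous half-planes. Their convergence factor stays below one as the mesh is refined. Without reaction terms it behaves like $1/(4\kappa_1\kappa_2k_{min}^2R_c^2)$ for large $R_c$ and like $1-O(R_c^{1/2})$ for small $R_c$, where $k_{min}$ is the lowest frequency. It also improves with the heterogeneity contrast $\kappa_1/\kappa_2$.

That factor is optimal within a one-parameter family. One could go on to vary the parameters along the interface or between iterations, add tangential derivatives, or use a Krylov method. We ask how much all these devices together can gain while the transmission conditions remain local. An answer requires a lower bound for a whole class of algorithms.

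The closest result of this kind that we know is due to Arjevani and Shamir \cite{AS} in distributed optimization. They split the tridiagonal quadratic used in classical lower bounds \cite{Nesterov} between two machines, so that each round of communication advances information by one coordinate. The same mechanism slows down one-level methods with many subdomains \cite{TW}, and we borrow it. Here, however, the two matrices cannot be chosen freely. They must come from heat conduction in two connected bodies, where one solve affects the whole interface. On a fixed geometry they are also compact, which changes the answer from linear to superlinear convergence.

Our example uses highly conducting channels across an interface, a familiar difficulty that motivates spectral coarse spaces \cite{GE,DNSS}. Our upper bounds use classical polynomial arguments for Krylov methods \cite{Winther,AL}. Such arguments were recently applied to a nonlocal OSM for wave propagation in \cite{Claeys}. We are not aware of earlier matching bounds over a class of local transmission conditions.

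Our results concern the \emph{local runs} of Definition \ref{def:run}. They start from zero, and their parameters, weights and iterates obey a bound $B$ that is arbitrary but fixed before the composite is chosen. We prove the following.

\begin{enumerate}
\item On two adjacent cubes, with continuous conductivities $\kappa_i(x)\ge\kappa_i^0$ and $\kappa_1^0\ge\kappa_2^0$, the best guaranteed error after $n$ iterations obeys the two bounds in the abstract. They hold for all $n$, $R_c$, $\kappa_1^0$ and $\kappa_2^0$ (Theorem \ref{thm:main}).
\item In this setting the best average factor per two iterations is of order $(R_c^2\kappa_1^0\kappa_2^0n^{2/(d-1)})^{-1}$ for large $n$. For small TCR, the iteration count $R_c^{-1/2}$ can be lowered to $R_c^{-1/3}$ in two dimensions and to $R_c^{-2/5}$ in three, and no further.
\item For homogeneous materials of arbitrary polygonal shape, with mixed outer boundary conditions and only $k_{min}$ prescribed, the best guarantee is exactly $1/\cosh(n\delta)$. Here $\cosh^2\delta=(1+R_c\kappa_1k_{min})(1+R_c\kappa_2k_{min})$. The factor of \cite{ZZWX} is the optimal rate if $\kappa_1=\kappa_2$. Otherwise no local method attains it uniformly over shapes (Theorem \ref{thm:compare}).
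\item On the cubes, a linear two-level method that halves the error for all composites in a fixed number of local iterations needs a coarse space of dimension of order $(R_c\kappa_1^0)^{1-d}$ as $R_c\to0$. This dimension also suffices (Theorem \ref{thm:coarse}).
\end{enumerate}

These are worst-case statements at the continuous level. The hard composites depend on $n$ and $B$. Those on the cubes have a large contrast inside each subdomain, whose size we do not estimate.

Section 2 describes the model and the algorithms and proves the upper bounds. Section 3 constructs the hard composites. Section 4 combines the bounds and discusses the physical parameters, and Section 5 concludes.

\section{Model problem and algorithms}
\subsection{Model problem}
Let $\Omega_1,\Omega_2\subset\mathbb R^d$, $d\ge2$, be disjoint, bounded, connected Lipschitz polyhedra, and let $\Omega=\Omega_1\cup\Omega_2$. We regard their interface $\Gamma$ as a finite union of disjoint open flat faces, and take Sobolev spaces on $\Gamma$ face by face. For $f\in L^2(\Omega)$, the temperature $T=(T_1,T_2)$ solves
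\begin{equation}\label{model}
-\nabla\cdot(\kappa_i\nabla T_i)+c_iT_i=f\ \text{ in }\Omega_i,\qquad
R_c\,\mathbf n_i\cdot(\kappa_i\nabla T_i)=T_{3-i}-T_i\ \text{ on }\Gamma,
\end{equation}
where $\mathbf n_i$ is the outward normal. We impose $T_i=0$ on a part of $\partial\Omega_i\setminus\Gamma$ of positive measure and zero flux on the rest.

The positive numbers $R_c$ and $\kappa_1^0\ge\kappa_2^0$ are fixed. A \emph{composite} is such a geometry together with coefficients $\kappa_i\ge\kappa_i^0$ and $c_i\ge0$ that are continuous on $\overline\Omega_i$, as in \cite{ZZWX}.

Let $V_i\subset H^1(\Omega_i)$ be the subspace defined by the Dirichlet condition. We view $V_1$ and $V_2$ as subspaces of $V=V_1\times V_2$, and write $(\cdot,\cdot)_\Gamma$ and $\|\cdot\|_\Gamma$ for the inner product and norm of $L^2(\Gamma)$. Put
\[
a_i(u,v)=\int_{\Omega_i}(\kappa_i\nabla u\cdot\nabla v+c_iuv),\qquad
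a(u,v)=\sum_{i=1}^2a_i(u_i,v_i)+\frac1{R_c}(u_1-u_2,v_1-v_2)_\Gamma .
\]
Then \eqref{model} reads $a(T,v)=(f,v)$ for all $v\in V$. Errors are measured in the norm $\|v\|_a=a(v,v)^{1/2}$.

We use two geometric settings. By \emph{the cubes} we mean
\[
\Omega_1=(-1,0)\times(0,1)^{d-1},\qquad \Omega_2=(0,1)^d,
\]
with Dirichlet conditions on the whole outer boundary. For $d=2$ this is the test geometry of \cite{ZZWX}. In the second setting the shape is free, subject to
\begin{equation}\label{kmin}
\|\nabla v\|_{L^2(\Omega_i)}^2\ge k_{min}\|v\|_\Gamma^2,\qquad v\in V_i,\quad i=1,2 .
\end{equation}
Thus $k_{min}>0$ bounds the Steklov eigenvalues from below, and plays the role of the lowest Fourier frequency.

For $k>0$ define $\delta(k)>0$ and $\Delta(k)$ by
\begin{equation}\label{delta}
\cosh^2\delta(k)=(1+R_c\kappa_1^0k)(1+R_c\kappa_2^0k),\qquad \Delta(k)=\sinh\delta(k).
\end{equation}
The function $\Delta$ is increasing, and $\Delta(tk)\le t\Delta(k)$ for $t\ge1$. Throughout,
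\[
\beta=\frac1{d-1},\qquad \Delta_n=\Delta(n^\beta),\qquad C_d=2^{d+8}.
\]

\subsection{Local Schwarz methods}
In iteration $l$, the OSM of \cite{ZZWX} solves the equation in $\Omega_i$ with the condition $\mathbf n_i\cdot(\kappa_i\nabla T_i^l)+\mathcal T_{ij}T_i^l=h_i^l$ on $\Gamma$, where $j=3-i$. Started from $h_i^1=0$, it updates the data by
\begin{equation}\label{osm}
h_i^l=(-\mathcal I+R_c\mathcal T_{ij})\big(h_j^{l-1}-\mathcal T_{ji}T_j^{l-1}\big)+\mathcal T_{ij}T_j^{l-1}.
\end{equation}
The next definition keeps only the locality and stability of this scheme. We use the convention $H_0^0(\Gamma)=L^2(\Gamma)$.

\begin{definition}[Local run]\label{def:run}
Let $n,B$ be positive integers. Given a composite and a source $f$, a \emph{$B$-local run of length $n$} consists of iterates $T_i^l\in V_i$, $i=1,2$, $1\le l\le n$, and an output $\widetilde T$, with the following properties.
\begin{itemize}
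\item[(A1)] For each $i,l$ there are an order $m\in\{0,\dots,B\}$, a number $\theta$ with $|\theta|\le B$, data $h_i^l\in H^{-m}(\Gamma)$, and a form
\[
\tau(u,v)=\sum_{|\alpha|,|\alpha'|\le m}\int_\Gamma p_{\alpha\alpha'}\,\partial^\alpha u\,\partial^{\alpha'}v
\]
with $\tau(v,v)\ge0$ on $H_0^m(\Gamma)$. Its coefficients are measurable and bounded by $B$, and those with $\alpha\ne0$ are $B$-Lipschitz on each face. The trace of $T_i^l$ lies in $H_0^m(\Gamma)$, and
\begin{equation}\label{step}
a_i(T_i^l,v)+\tau(T_i^l,v)=\theta(f,v)+\langle h_i^l,v\rangle
\end{equation}
for all $v\in V_i$ with trace in $H_0^m(\Gamma)$.
\item[(A2)] The data are locally controlled by earlier traces: for all $\varphi\in C_c^\infty(\Gamma)$,
\[
|\langle h_i^l,\varphi\rangle|\le B\|\varphi\|_{H^B(\Gamma)}\sum_{1\le l'<l}\ \sum_{i'=1}^2\|T_{i'}^{l'}\|_{L^2(\supp\varphi)} .
\]
\item[(A3)] We have $\|h_i^l\|_{H^{-m}(\Gamma)}+\|T_i^l\|_{H^m(\Gamma)}\le B\|T\|_a$. The output is $\widetilde T_i=\sum_l\gamma_i^lT_i^l$, with real weights $|\gamma_i^l|\le B$.
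\end{itemize}
\end{definition}

All these choices may be made with full knowledge of the composite, the source and even the solution. Condition (A1) admits Neumann, Robin, Ventcell and higher-order conditions. Condition (A2) admits bounded multipliers, and tangential differential operators with smooth coefficients, acting on the whole history. The weights allow relaxation and Krylov acceleration. Dirichlet subdomain solves and nonlocal operators are not covered, and coarse spaces are treated in Section 4.3.

Some bound $B$ is unavoidable, since an unrestricted multiplier turns any trace without zeros into the exact Robin data. For Robin conditions the bound is easy to check.

\begin{lemma}[Robin iterations are local]\label{lem:robin}
Assume \eqref{kmin}. Suppose that each step \eqref{step} has $m=0$, $\theta=1$ and $\tau(u,v)=(pu,v)_\Gamma$ with $0\le p\le L$. Suppose that each $h_i^l$ is a sum of the earlier traces multiplied by functions bounded by $L$, and that $|\gamma_i^l|\le L$. Then the run is $B$-local, with $B$ depending only on $n,L,R_c,\kappa_1^0,\kappa_2^0$ and $k_{min}$.
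\end{lemma}
\begin{proof}
Only the first part of (A3) needs an argument. The exact solution satisfies \eqref{step} with the data $h^*=pT_i+(T_{3-i}-T_i)/R_c$, and $\kappa_i^0k_{min}\|T_i\|_\Gamma^2\le\|T\|_a^2$. Testing the difference of the two equations with $T_i-T_i^l$ gives
\[
\kappa_i^0k_{min}\|T_i-T_i^l\|_\Gamma\le\|h^*-h_i^l\|_\Gamma .
\]
Induction on $l$ completes the proof.
\end{proof}

The scaled Robin parameters of \cite{ZZWX} lie in $(0,1/R_c)$ whatever the conductivities are. The lemma therefore applies to them uniformly, also when they are chosen pointwise on $\Gamma$.

\begin{remark}
The homogeneous symmetric model cannot supply a lower bound for this class. On the cubes with constant $\kappa_i$ and $c_i=0$, let $T_i^1$ be the subdomain solutions with zero flux on $\Gamma$. By reflection, $\kappa_1(T_1-T_1^1)=-\kappa_2(T_2-T_2^1)$ on $\Gamma$. Hence, with $j=3-i$,
\[
R_c\,\mathbf n_i\cdot(\kappa_i\nabla T_i)+(1+\kappa_i/\kappa_j)T_i=T_j^1+(\kappa_i/\kappa_j)T_i^1 ,
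\]
and a second, Robin, solve is exact. The Dirichlet--Neumann method has the same property under perfect contact; see \cite[Theorem 3.2]{NaXu}. A lower bound must therefore vary the coefficients or the shape.
\end{remark}

\subsection{Convergence analysis via eigenvalue estimates}
We begin with $\mathcal T_{12}=\mathcal T_{21}=1/R_c$, for which \eqref{osm} becomes $h_i^l=T_{3-i}^{l-1}/R_c$. Iterates with index $l\le0$ are zero. Put $b_i=a_i+R_c^{-1}(\cdot,\cdot)_\Gamma$ and $b=b_1+b_2$, and define $J$ on $V$ by
\[
b(Ju,v)=R_c^{-1}\big[(u_1,v_2)_\Gamma+(u_2,v_1)_\Gamma\big].
\]
Then $T-T^l=J^lT$ and $a(u,v)=b((I-J)u,v)$. The operator $J$ is compact, and it is self-adjoint for both $b$ and $a$. If $P(t)=\sum_{l=0}^n\gamma_lt^l$ and $P(1)=1$, the output $\widetilde T=\sum_l\gamma_lT^l$ satisfies
\begin{equation}\label{poly}
\|T-\widetilde T\|_a\le\max_{t\in\operatorname{spec}J}|P(t)|\;\|T\|_a .
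\end{equation}
Suppose that $\|\nabla u_i\|^2\ge k\|u_i\|_\Gamma^2$ for $i=1,2$. Then $R_c\,b_i(u_i,u_i)\ge(1+R_c\kappa_i^0k)\|u_i\|_\Gamma^2$, so
\begin{equation}\label{rayleigh}
|b(Ju,u)|\le\frac2{R_c}\|u_1\|_\Gamma\|u_2\|_\Gamma\le\frac{b(u,u)}{\cosh\delta(k)} .
\end{equation}
We denote the Chebyshev polynomial of degree $N$ by $\Ch_N$.

\begin{theorem}[Chebyshev acceleration]\label{thm:cheb}
For each $n$ there is a $B$ such that every composite satisfying \eqref{kmin}, with any source, admits a $B$-local run of length $n$ with
\[
\|T-\widetilde T\|_a\le\frac{\|T\|_a}{\cosh(n\delta(k_{min}))}.
\]
\end{theorem}
\begin{proof}
Let $\delta=\delta(k_{min})$. By \eqref{rayleigh}, $|t|\le1/\cosh\delta$ on the spectrum of $J$. Take $P(t)=\Ch_n(t\cosh\delta)/\cosh(n\delta)$ in \eqref{poly} and apply Lemma \ref{lem:robin}.
\end{proof}

On a fixed geometry we can also use the growth of the frequencies.

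\begin{lemma}[Frequencies of the cubes]\label{lem:freq}
On the cubes, for each $j\ge1$, the inequality $\|\nabla v\|^2\ge\pi j^\beta\|v\|_\Gamma^2$ holds on a subspace of $V_i$ of codimension $j-1$.
\end{lemma}
\begin{proof}
Expand $v$ in the orthonormal sine basis of $\Gamma$, with coefficients $v_{\mathbf k}(z)$, where $\mathbf k\in\{1,2,\dots\}^{d-1}$ and $z=|x_1|$. Since $v_{\mathbf k}(1)=0$,
\[
\|\nabla v\|^2=\sum_{\mathbf k}\int_0^1\big(|v_{\mathbf k}'|^2+\pi^2|\mathbf k|^2v_{\mathbf k}^2\big)\,dz\ge\sum_{\mathbf k}\pi|\mathbf k|\,v_{\mathbf k}(0)^2 .
\]
At most $t^{d-1}$ indices satisfy $|\mathbf k|\le t$, so the $j$th smallest $|\mathbf k|$ is at least $j^\beta$. Require $v_{\mathbf k}(0)=0$ for the first $j-1$ indices.
\end{proof}

\begin{theorem}[Superlinear convergence]\label{thm:upper}
For each $n$ there is a $B$ such that every composite on the cubes, with any source, admits a $B$-local run of length $n$ with
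\[
\|T-\widetilde T\|_a\le2(1+\Delta_n/60)^{-n}\|T\|_a .
\]
The run consists of iteration \eqref{osm} with constant parameters, followed by a linear combination of the iterates.
\end{theorem}
\begin{proof}
\emph{Case $\Delta_n\ge6$.} We use the iteration above. Conjugation by $(u_1,u_2)\mapsto(u_1,-u_2)$ changes the sign of $J$, so its nonzero eigenvalues are $\pm\sigma_j$ with $\sigma_1\ge\sigma_2\ge\cdots>0$. The min-max principle, Lemma \ref{lem:freq} and \eqref{rayleigh} give $\sigma_{2j-1}\le1/\cosh\delta(\pi j^\beta)$. Since $\pi\lceil j/2\rceil^\beta\ge j^\beta$, it follows that
\begin{equation}\label{sigma}
\sigma_j\le\frac1{\cosh\delta(j^\beta)},\qquad \frac{\sigma_j^2}{1-\sigma_j^2}\le\frac1{\Delta(j^\beta)^2}.
\end{equation}
Let $N=\lfloor n/2\rfloor$ and
\[
P(t)=t^{n-2N}\prod_{j=1}^N\frac{t^2-\sigma_j^2}{1-\sigma_j^2}.
\]
At a point $t$ of the spectrum, either $P(t)=0$ or $|t|\le\sigma_{N+1}$. Using \eqref{sigma} and $\Delta_n\le(2n/l)\Delta(\lceil l/2\rceil^\beta)$ for $1\le l\le n$, we obtain
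\[
|P(t)|\le\prod_{l=1}^n\frac1{\Delta(\lceil l/2\rceil^\beta)}\le\frac{(2n)^n}{n!\,\Delta_n^n}\le\Big(\frac{2e}{\Delta_n}\Big)^n .
\]
For $\Delta_n\ge6$ we have $\Delta_n/(2e)\ge1+\Delta_n/60$, and \eqref{poly} gives the estimate.

\emph{Case $\Delta_n<6$.} If $n\le4$, the output $0$ suffices, because $1.1^4<2$. For $n\ge5$ take $\mathcal T_{12}=0$ and $\mathcal T_{21}=1/R_c$. Then \eqref{osm} becomes
\[
h_1^l=(T_2^{l-1}-T_1^{l-2})/R_c,\qquad h_2^l=T_1^{l-1}/R_c .
\]
Define $\mathcal H:V_1\to V_2$ and $S:V_1\to V_1$ by
\[
b_2(\mathcal Hu,v)=R_c^{-1}(u,v)_\Gamma\quad(v\in V_2),\qquad
a_1(Su,v)=R_c^{-1}(u-\mathcal Hu,v)_\Gamma\quad(v\in V_1).
\]
Subtracting the iteration from the equations for $T$ gives
\begin{equation}\label{errS}
T_1-T_1^{2l}=(-S)^lT_1,\qquad T_2-T_2^{2l+1}=\mathcal H(-S)^lT_1 .
\end{equation}
The definitions also imply
\begin{align*}
a_1(Su,v)&=R_c^{-1}(u,v)_\Gamma-b_2(\mathcal Hu,\mathcal Hv),\\
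a_1(Su,u)&=a_2(\mathcal Hu,\mathcal Hu)+R_c^{-1}\|u-\mathcal Hu\|_\Gamma^2 .
\end{align*}
So $S$ is compact and self-adjoint for $a_1$, and $0\le a_1(Su,u)\le R_c^{-1}\|u\|_\Gamma^2$. By Lemma \ref{lem:freq}, its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ satisfy
\begin{equation}\label{mu}
\mu_j\le(\pi R_c\kappa_1^0j^\beta)^{-1}.
\end{equation}
Moreover, $\mathcal Hu$ minimizes $v\mapsto\|(u,v)\|_a$, and
\begin{equation}\label{normS}
\|(u,\mathcal Hu)\|_a^2=a_1((I+S)u,u),\qquad \|(T_1,\mathcal HT_1)\|_a\le\|T\|_a .
\end{equation}

Let $N=\lfloor(n-1)/4\rfloor$, $s=R_c\kappa_1^0n^\beta$ and $x=\pi s/4$. Then $N\ge n/8$ and $N+1\ge n/4$, so $\mu_{N+1}\le1/x$. Put
\[
P(t)=\frac{\Ch_N(1-2xt)}{\Ch_N(1+2x)}\prod_{j=1}^N\frac{\mu_j-t}{\mu_j+1}=\sum_{l=0}^{2N}\gamma_l(-t)^l ,
\]
so that $\sum_l\gamma_l=P(-1)=1$. The output $\sum_l\gamma_l(T_1^{2l},T_2^{2l+1})$ uses $4N+1\le n$ iterations. By \eqref{errS} and \eqref{normS}, its relative error is at most
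\[
\max_{t\in\operatorname{spec}S}|P(t)|\le\frac1{\Ch_N(1+2x)}\le2(1+\sqrt x)^{-2N}\le2(1+\sqrt x)^{-n/4}.
\]
From $1+\Delta_n^2\le(1+s)^2$ and $\Delta_n<6$ we get $s\ge\Delta_n^2/8$, hence $\sqrt x\ge0.3\Delta_n$. By convexity, $(1+t/60)^4\le1+0.3t$ on $[0,6]$. This proves the estimate.

In both cases the coefficients of $P$ are bounded independently of the composite; in the first case this follows from \eqref{sigma}. Lemma \ref{lem:robin}, with $k_{min}=\pi$, supplies $B$.
\end{proof}

\begin{remark}
The eigenvalues need not be known in practice. In both cases the conjugate gradient method finds the combination of least energy error among those considered.
\end{remark}

\section{Lower bounds for local transmission conditions}
\subsection{Chains of cells}
We construct sequences of composites that split, in the limit, into cells lying alternately on the two sides of $\Gamma$. Put $i(j)=1$ for even $j$ and $i(j)=2$ for odd $j$.

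Consider composites indexed by $\nu=1,2,\dots$, with a common interface, spaces $V^\nu$ and forms $a_i^\nu$, $a^\nu$. We assume that $\Omega_i^\nu\subset\Omega_i^1$ and that extension by zero embeds $V^\nu$ in $V^1$. Let $a_i^0$, $a^0$ and $\|\cdot\|_0$ be the forms and the energy norm on $V^1$ for $\kappa_i=\kappa_i^0$ and $c_i=0$. We say that the sequence \emph{degenerates to the chain} $X=X_0\oplus\dots\oplus X_n$ if $X$ is a closed subspace of every $V^\nu$ and the following hold.
\begin{itemize}
\item[(C1)] $a_i^\nu(u_i,v_i)=a_i^0(u_i,v_i)$ for all $u\in V^\nu$ and $v\in X$.
\item[(C2)] If $u^\nu\in V^\nu$ converges weakly in $V^1$ along a subsequence on which $a^\nu(u^\nu,u^\nu)$ is bounded, then the limit lies in $X$.
\item[(C3)] Functions in $X_j$ vanish outside a cell $D_j\subset\Omega_{i(j)}^1$, and their traces vanish outside a compact set $F_j\subset\overline\Gamma$. The cells are disjoint, and $F_j\cap F_{j'}=\emptyset$ for $|j-j'|\ge2$.
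\end{itemize}
For a source $f$, let $G_f\in X$ solve $a^0(G_f,v)=(f,v)$ for all $v\in X$. Put $Y=X_0\oplus\dots\oplus X_{n-1}$, and let $\dist_0$ denote distance in $\|\cdot\|_0$.

\begin{lemma}[One cell per iteration]\label{lem:chain}
Let a sequence of composites degenerate to a chain. Let $\mathcal F$ be a finite-dimensional space of sources that vanish outside $D_0\cap\bigcap_\nu\Omega_1^\nu$. Assume that
\[
\dist_0(G_f,Y)\ge\Theta\|G_f\|_0>0\qquad\text{for all }f\in\mathcal F\setminus\{0\}.
\]
Fix $B$ and $\Theta'<\Theta$. For all large $\nu$, every $B$-local run of length $n$ with a source in $\mathcal F$ satisfies $\|T-\widetilde T\|_a\ge\Theta'\|T\|_a$.
\end{lemma}
\begin{proof}
Suppose that the conclusion fails along a sequence $\nu\to\infty$, with sources $f^\nu$ of unit $L^2$ norm. By the Poincar\'e inequality on $V^1$, the exact solutions have bounded energy. Testing \eqref{step} with $T_i^l$, and using $\tau\ge0$ and (A3), shows that the iterates also have bounded energy.

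We pass to a subsequence on which all orders $m$ are constant and the following limits exist.
\begin{itemize}
\item The sources converge to some $f\in\mathcal F\setminus\{0\}$, and the numbers $\theta$ and $\gamma_i^l$ converge.
\item The coefficients $p_{\alpha\alpha'}$ converge uniformly if $\alpha\ne0$, and weak-$*$ in $L^\infty$ if $\alpha=0$.
\item The data converge weakly in $H^{-m}(\Gamma)$.
\item The exact solutions and the iterates converge weakly in $V^1$. The traces of the iterates converge weakly in $H_0^m(\Gamma)$ and strongly in $L^2(\Gamma)$.
\end{itemize}
By (C1) and (C2), the exact solutions $T^\nu$ tend weakly to $G_f$. Their energies $(f^\nu,T^\nu)$ tend to $(f,G_f)=\|G_f\|_0^2$.

From now on $T_i^l$, $h_i^l$, $\tau$, $\theta$ and $\widetilde T$ denote the limits. Then $T_i^l\in X$, the limit forms are nonnegative, and (A2) still holds. For a fixed test function, each term of $\tau$ is a product of a weakly and a strongly convergent factor. Hence, by (C1),
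\begin{equation}\label{limitstep}
a_i^0(T_i^l,v)+\tau(T_i^l,v)=\theta(f,v)+\langle h_i^l,v\rangle
\end{equation}
for all $v\in X\cap V_i^1$ with trace in $H_0^m(\Gamma)$.

We show by induction that $T_i^l\in X_0\oplus\dots\oplus X_{l-1}$. By the induction hypothesis, all earlier traces vanish outside $F=F_0\cup\dots\cup F_{l-2}$, which is empty for $l=1$. By (A2), $h_i^l$ vanishes on $C_c^\infty(\Gamma\setminus F)$.

Let $j\ge l$ with $i(j)=i$, and let $u$ be the component of $T_i^l$ in $X_j$. Choose $\zeta\in C^\infty(\mathbb R^d)$ equal to $1$ near $F_j$ and to $0$ near every $F_{j'}$ with $|j'-j|\ge2$. The trace of $u$ equals $\zeta T_i^l$. It therefore lies in $H_0^m(\Gamma)$, and is a limit in that space of functions in $C_c^\infty(\Gamma\setminus F)$. Thus $\langle h_i^l,u\rangle=0$. Also $(f,u)=0$, because $j\ge1$. The functions $u$ and $T_i^l-u$ live in different cells, and their traces have disjoint supports. Taking $v=u$ in \eqref{limitstep} therefore gives
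\[
a_i^0(u,u)+\tau(u,u)=0 ,
\]
so $u=0$. This completes the induction.

Consequently $\widetilde T\in Y$. Since $a^\nu\ge a^0$ as quadratic forms, weak lower semicontinuity gives $\|G_f-\widetilde T\|_0\le\Theta'\|G_f\|_0$. This contradicts the hypothesis.
\end{proof}

To estimate the distance to $Y$, we place a second source $f'$ in the last cell. Then $G_{f'}$ is orthogonal to $Y$, and $a^0(G_f,G_{f'})=(f',G_f)=(f,G_{f'})$. If $G_f$ and $G_{f'}$ are nonzero, the Cauchy--Schwarz inequality gives
\begin{equation}\label{twosources}
\frac{\dist_0(G_f,Y)^2}{\|G_f\|_0^2}\ge\frac{(f',G_f)}{(f,G_f)}\cdot\frac{(f,G_{f'})}{(f',G_{f'})}.
\end{equation}
It remains to build chains along which the temperature decays slowly.

\subsection{Stitched composites}
We work on the cubes. Write a point of $\Omega_i$ as $(z,y)$, where $z=|x_1|$ is its depth and $y\in\Gamma$. Distances between points are taken in the maximum norm. We construct $q$ threads. One is enough except in Section 4.3.

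Let $M=\lceil(qn)^\beta\rceil$ and $r=1/(8M)$. Divide $\Gamma$ into $M^{d-1}\ge qn$ cubic patches of side $8r$, and order them in a serpentine, so that consecutive patches share a face. Split the first $qn$ patches into $q$ groups of $n$ consecutive ones.

For one group, let $y_1,\dots,y_n$ be the centers, and put $y_0=y_1$ and $y_{n+1}=y_n$. For $0\le j\le n$, let $I_j$ be the segment from $y_j$ to $y_{j+1}$. On the side $\Omega_{i(j)}$ define an arch $L_j$, a core $K_j$ and a cell $D_j$ by
\begin{gather*}
L_j=\big([0,4r]\times\{y_j,y_{j+1}\}\big)\cup\big(\{4r\}\times I_j\big),\qquad
K_j=\{x\in\Omega_{i(j)}:\dist(x,L_j)<r\},\\
F_j=\{y:\dist(y,I_j)\le3r\},\qquad D_j=(0,7r]\times F_j .
\end{gather*}
The cores form a thread that crosses $\Gamma$ exactly $n$ times; see Fig.~\ref{fig}. For $1\le j\le n$, the cores $K_{j-1}$ and $K_j$ face each other across the contact area $\{y:\dist(y,y_j)<r\}$.

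\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=0.25cm,y=0.25cm]
\fill[gray!30] (0,-10) rectangle (32,10);
\foreach \a/\b in {1/7,9/23,25/31} \fill[white] (\a,-7) rectangle (\b,0);
\foreach \a/\b in {1/15,17/31} \fill[white] (\a,0) rectangle (\b,7);
\draw[line width=0.5cm,black!70] (4,-5)--(4,4)--(12,4)--(12,-4)--(20,-4)--(20,4)--(28,4)--(28,-5);
\draw[thick] (0,0)--(32,0) node[right] {$\Gamma$};
\node[right] at (32,6) {$\Omega_2$}; \node[right] at (32,-6) {$\Omega_1$};
\node at (16,8.5) {$W_2$}; \node at (16,-8.5) {$W_1$};
\foreach \a/\b/\c in {4/-3/0,8/4/1,16/-4/2,24/4/3,28/-3/4}
  \node[white] at (\a,\b) {\scriptsize $K_{\c}$};
\end{tikzpicture}
\caption{The stitched composite near $\Gamma$ for $d=2$, $n=4$, $q=1$. The thread (dark) and the surrounding material (gray) conduct well. The white parts of the cells have conductivity $\kappa_i^0$.}\label{fig}
\end{figure}

Carry out this construction for every group, and let $W_i$ be the complement in $\Omega_i$ of all cells. This set is open. It is connected, because it contains the slab $z>7r$ and each of its points can be joined to that slab by increasing $z$. Choose a smooth function $\omega_i\ge0$ on $\mathbb R^d$ that is positive exactly on $W_i$ and on the cores in $\Omega_i$. Set
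\[
\kappa_i^\nu=\kappa_i^0+\nu\omega_i,\qquad c_i=0 .
\]
Let $X$ consist of the functions in $V$ that vanish on $W_1\cup W_2$ and are constant on each core. Let $X_j$ consist of those that also vanish outside the $q$ cells with index $j$.

Property (C1) holds because $\omega_i\nabla v_i=0$ for $v\in X$. A weak limit $u$ as in (C2) satisfies $\omega_i\nabla u_i=0$, so it is constant on each core and on $W_i$. The constant on $W_i$ is zero by the Dirichlet condition at $z=1$. This proves (C2).

Each $F_j$ lies in the interior of the union of the closed patches centered at $y_j$ and $y_{j+1}$. Cells on the same side are therefore a positive distance apart, so $X=X_0\oplus\dots\oplus X_n$. For the same reason (C3) holds, with $D_j$ and $F_j$ replaced by their unions over the threads.

We now estimate the decay along one thread. Put
\[
k=\frac9r\le144(qn)^\beta,\qquad \eta_i=\Big(\frac{\cosh\delta(k)}{1+R_c\kappa_i^0k}\Big)^{1/2},\qquad \Theta=\big(1+2^d\Delta(k)\big)^{-n},
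\]
and note that $\eta_1\eta_2=1$. The next proof uses the classical ground state substitution, see for example \cite{FS}, applied to both the volume and the contact terms.

\begin{lemma}[Slow decay along a thread]\label{lem:decay}
Let $f\ge0$, and let $g_0,\dots,g_n$ be the values of $G_f$ on the cores of one thread. Then $g_j\ge0$, and each of the numbers $g_0/\eta_{i(0)}$ and $g_n/\eta_{i(n)}$ is at least $\Theta$ times the other.
\end{lemma}
\begin{proof}
Write $G=G_f$. Its negative part $G^-$ lies in $X$, and
$0\le(f,G^-)=a^0(G,G^-)\le-\|G^-\|_0^2$. Hence $G\ge0$.

On each cell $D_j$ of the thread put
\[
\psi(x)=\min\big\{1,\,(2-\dist(x,L_j)/r)_+\big\},
\]
and put $\psi=0$ elsewhere. Then $\psi\in X$, $\psi=1$ on the cores of the thread, and $|\nabla\psi|\le1/r$. The horizontal parts of the arches have depth $4r$, so they do not affect the traces of $\psi$. The two traces thus coincide, and they are supported in $n$ cubes of side $4r$. Over each patch of the group, and on each side, the support of $\psi$ lies in a box of volume $(6r)^2(4r)^{d-2}=9r(4r)^{d-1}$. For $\chi=(\eta_1\psi_1,\eta_2\psi_2)$ we conclude that
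\begin{equation}\label{cutoff}
\begin{aligned}
R_c\|\chi\|_0^2&\le n(4r)^{d-1}\big[R_ck(\kappa_1^0\eta_1^2+\kappa_2^0\eta_2^2)+(\eta_1-\eta_2)^2\big]\\
&=2n(4r)^{d-1}(\cosh\delta(k)-1).
\end{aligned}
\end{equation}

Let $\varepsilon>0$ and $U=G+\varepsilon$. The function $\chi^2/U$ is nonnegative and lies in $X$, so $a^0(G,\chi^2/U)\ge0$. The functions $G$ and $U$ have the same gradient and the same jump. In the subdomains $\nabla U\cdot\nabla(\chi^2/U)\le|\nabla\chi|^2$, while on $\Gamma$
\[
(U_1-U_2)\Big(\frac{\chi_1^2}{U_1}-\frac{\chi_2^2}{U_2}\Big)=(\chi_1-\chi_2)^2-U_1U_2\Big(\frac{\chi_1}{U_1}-\frac{\chi_2}{U_2}\Big)^2 .
\]
Therefore
\begin{equation}\label{ground}
\int_\Gamma U_1U_2\Big(\frac{\chi_1}{U_1}-\frac{\chi_2}{U_2}\Big)^2\le R_c\|\chi\|_0^2 .
\end{equation}

Put $w_j=(g_j+\varepsilon)/\eta_{i(j)}$ and $t_j=\log(w_{j-1}/w_j)$. The $j$th contact area has measure $(2r)^{d-1}$. On it, the integrand in \eqref{ground} equals
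\[
\frac{w_{j-1}}{w_j}+\frac{w_j}{w_{j-1}}-2=2(\cosh t_j-1).
\]
Let $A=2^{d-1}$, $u=\cosh\delta(k)-1$ and $\bar t=n^{-1}\sum_jt_j=n^{-1}\log(w_0/w_n)$. By \eqref{cutoff}, \eqref{ground} and Jensen's inequality, $\cosh\bar t\le1+Au$. Hence
\[
e^{|\bar t|}\le1+Au+\sqrt{A^2u^2+2Au}\le1+A\big(u+\sqrt{u^2+2u}\big)=1+A(e^{\delta(k)}-1)\le1+2^d\Delta(k).
\]
So $\Theta\le w_n/w_0\le1/\Theta$. Letting $\varepsilon\to0$ proves the lemma.
\end{proof}

\begin{theorem}[Lower bound on the cubes]\label{thm:lower}
For all positive integers $n,q,B$, there are a composite on the cubes, with smooth conductivities and $c_i=0$, and a $q$-dimensional space $\mathcal F$ of sources, such that every $B$-local run of length $n$ with a source in $\mathcal F$ satisfies
\[
\|T-\widetilde T\|_a\ge\big(1+C_d\,\Delta((qn)^\beta)\big)^{-n}\|T\|_a .
\]
\end{theorem}
\begin{proof}
For one thread, let $f$ and $f'$ be the indicator functions of $K_0$ and $K_n$, normalized to have integral one. The solutions $G_f$ and $G_{f'}$ are nonzero, since $(f,\psi)=(f',\psi)=1$. By Lemma \ref{lem:decay}, the two quotients on the right of \eqref{twosources} are at least $\Theta\eta_{i(n)}/\eta_{i(0)}$ and $\Theta\eta_{i(0)}/\eta_{i(n)}$. Thus $\dist_0(G_f,Y)\ge\Theta\|G_f\|_0$.

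Let $\mathcal F$ be spanned by the $q$ sources $f$, one for each thread. Different threads have disjoint cells and disjoint sets $F_j$. So $X$ and $Y$ split into $a^0$-orthogonal sums over the threads, and each of the $q$ solutions lies in its own summand. Squared distances and squared norms add, and the inequality extends to all of $\mathcal F$.

Finally, $2^d\Delta(k)\le144\cdot2^d\Delta((qn)^\beta)<C_d\Delta((qn)^\beta)$. The theorem now follows from Lemma \ref{lem:chain}.
\end{proof}

\subsection{Homogeneous materials}
When the shape is free, a chain can be made from two homogeneous materials. It matches Theorem \ref{thm:cheb} exactly.

\begin{theorem}[Lower bound for homogeneous materials]\label{thm:homog}
Let $n,B$ be positive integers, let $k_{min}>0$, and let $\Theta'<1/\cosh(n\delta(k_{min}))$. There is a planar composite satisfying \eqref{kmin}, with $\kappa_i\equiv\kappa_i^0$ and $c_i=0$, and a source $f\ne0$, such that every $B$-local run of length $n$ satisfies $\|T-\widetilde T\|_a\ge\Theta'\|T\|_a$. Its interface consists of $n$ segments, and two edges of its outer boundary are insulated.
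\end{theorem}
\begin{proof}
Choose $k>k_{min}$ with $1/\cosh(n\delta(k))>\Theta'$. Let $\xi$ be large, and put $\ell=k/\xi^2$. Cut the rectangle $(0,2n\ell)\times(0,\pi/\xi)$ at $x=\ell,3\ell,\dots,(2n-1)\ell$ into plates $D_0,\dots,D_n$. The plate $D_j$ is made of material $i(j)$, and the cuts form $\Gamma$.

To connect the even plates, draw a horizontal segment below the rectangle, and join it by vertical segments to the midpoints of their lower edges. Thicken these segments into channels outside the rectangle, with small widths decreasing to zero as $\nu\to\infty$. The even plates and these channels form the polygon $\Omega_1^\nu$. Connect the odd plates in the same way above the rectangle to obtain $\Omega_2^\nu$. Insulate the two vertical edges of the rectangle, and impose the Dirichlet condition on the rest of the outer boundary.

Let $X_j$ consist of the functions in $H^1(D_j)$ that vanish on the upper and lower edges, and let $F_j=\partial D_j\cap\overline\Gamma$. Properties (C1) and (C3) are immediate. A weak limit as in (C2) vanishes almost everywhere outside the plates. Its trace therefore vanishes at the channel openings as well, which gives (C2).

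Next we verify \eqref{kmin}. The plates split into strips of width $\ell$, each adjacent to one cut. On each strip use the Poincar\'e inequality in $y$ and the elementary bound
\[
\int_0^\ell(|g'|^2+\xi^2g^2)\ge\xi\tanh(\xi\ell)\,g(0)^2 .
\]
This gives $\|\nabla v_i\|^2\ge\xi\tanh(k/\xi)\|v_i\|_\Gamma^2$ for $v\in X$. For large $\xi$ the constant exceeds $k_{min}$. Fix such a $\xi$, and suppose that \eqref{kmin} failed for infinitely many $\nu$. Counterexamples with unit trace norm would have a weak limit in $X$ with unit trace norm and Dirichlet integral at most $k_{min}$, which is impossible. So \eqref{kmin} holds for all large $\nu$.

Let $f$ and $f'$ equal $\ell^{-1}\sin\xi y$ on $D_0$ and on $D_n$, respectively, and vanish elsewhere. Separation of variables gives $G_f=g(x/\ell)\sin\xi y$. Let $I_0,\dots,I_n$ be the rescaled intervals, of lengths $1,2,\dots,2,1$. For all piecewise $H^1$ functions $v$,
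\[
\sum_{j=0}^n\kappa_{i(j)}^0\int_{I_j}\big(\ell^{-1}g'v'+kgv\big)+\frac1{R_c}\sum_{\text{cuts}}[g][v]=\int_{I_0}v ,
\]
where $[\,\cdot\,]$ denotes the jump. Taking $v=g$ shows that, as $\xi\to\infty$, $g$ stays bounded and $g'\to0$ in $L^2$. Every limit is piecewise constant and solves the equation for piecewise constant $v$, which determines it uniquely. Put $s_i=R_c\kappa_i^0k$. The limit values $g_j$ are not all zero, and
\[
2(1+s_{i(j)})g_j=g_{j-1}+g_{j+1}\quad(0<j<n),\qquad (1+s_{i(n)})g_n=g_{n-1}.
\]
By \eqref{delta}, the solutions of this recurrence are the multiples of
\[
g_j=(1+s_{i(j)})^{-1/2}\cosh\big((n-j)\delta(k)\big).
\]
For $f'$ the same formula holds with $j$ in place of $n-j$ in the hyperbolic cosine. The right side of \eqref{twosources} thus tends to $1/\cosh^2(n\delta(k))$ as $\xi\to\infty$. Fix $\xi$ so large that $\dist_0(G_f,Y)>\Theta'\|G_f\|_0$, and apply Lemma \ref{lem:chain} with $\mathcal F=\operatorname{span}\{f\}$.
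\end{proof}

\section{Optimal rates and the physical parameters}
For a family of composites, define the best guaranteed error after $n$ iterations by
\begin{equation}\label{minimax}
\lim_{B\to\infty}\ \sup_{\text{composite},\ f\ne0}\ \ \inf_{B\text{-local runs of length }n}\frac{\|T-\widetilde T\|_a}{\|T\|_a}.
\end{equation}
The limit exists by monotonicity. Below, $\asymp$ denotes equality up to positive factors that depend only on $d$.

\subsection{Effect of the TCR and the thermal conductivities}
Let $E_n$ be the value of \eqref{minimax} for all composites on the cubes.

\begin{theorem}[Optimal rate on the cubes]\label{thm:main}
For all $n\ge1$, $R_c>0$ and $\kappa_1^0\ge\kappa_2^0>0$,
\begin{equation}\label{main}
(1+C_d\Delta_n)^{-n}\le E_n\le2(1+\Delta_n/60)^{-n}.
\end{equation}
In particular, the following hold.
\begin{itemize}
\item[(a)] If $R_c\kappa_1^0n^\beta\ge1$, then
\[
E_n^{2/n}\asymp\frac1{R_c\kappa_1^0n^\beta\,(1+R_c\kappa_2^0n^\beta)} .
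\]
\item[(b)] If $R_c\kappa_1^0\le1$, the least $n$ with $E_n\le1/2$ satisfies $n\asymp(R_c\kappa_1^0)^{-(d-1)/(2d-1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
The bounds \eqref{main} are Theorem \ref{thm:lower} with $q=1$ and Theorem \ref{thm:upper}. With $s_i=R_c\kappa_i^0n^\beta$ we have $\Delta_n^2=s_1+s_2+s_1s_2$, which lies between $s_1(1+s_2)$ and $2s_1(1+s_2)$. If $s_1\ge1$, then $\Delta_n\ge1$, and (a) follows.

For (b), put $N=(R_c\kappa_1^0)^{-1/(2+\beta)}\ge1$, and note that $1/(2+\beta)=(d-1)/(2d-1)$. Then $n^2s_1=(n/N)^{2+\beta}$. If $n\le N$, then $s_1\le1$ and $\Delta_n^2\le3s_1$, so
\[
E_n\ge e^{-C_dn\Delta_n}\ge e^{-\sqrt3\,C_dn/N}.
\]
This exceeds $1/2$ for $n<N\log2/(\sqrt3\,C_d)$. If $n\ge180N$, then $n\Delta_n\ge180$, and $E_n\le2/(1+n\Delta_n/60)\le1/2$.
\end{proof}

\begin{remark}
For large TCR, part (a) has the same dependence on $R_c$ and the conductivities as the factor $1/(4\kappa_1\kappa_2k_{min}^2R_c^2)$ of \cite{ZZWX}. No local method improves these powers in the worst case. The available gain is to replace $k_{min}$ by a frequency of order $n^{1/(d-1)}$. By Theorem \ref{thm:upper}, constant Robin parameters with Krylov acceleration already achieve this. Variable parameters and tangential derivatives can improve only the constants in \eqref{main}.
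\end{remark}

\subsection{Effect of the heterogeneity contrast}
Now put $s_i=R_c\kappa_i^0k_{min}$. For homogeneous half-planes with $c_i=0$, Theorem 3.7 of \cite{ZZWX} gives the optimized scaled Robin parameter in closed form. As the mesh size tends to zero, this closed form and the resulting factor per two iterations tend to
\[
p^*=k_{min}\Big(1+\sqrt{1+1/s_1+1/s_2}\Big),\qquad
\rho_{SR}=\frac1{(1+R_c\kappa_1^0p^*)(1+R_c\kappa_2^0p^*)} .
\]

\begin{theorem}[Comparison with the scaled Robin factor]\label{thm:compare}
Let $\delta=\delta(k_{min})$. For the planar composites with $\kappa_i\equiv\kappa_i^0$ and $c_i=0$ that satisfy \eqref{kmin}, the value of \eqref{minimax} is $1/\cosh(n\delta)$. The corresponding asymptotic factor per two iterations is $e^{-2\delta}$. Moreover, $\rho_{SR}\le e^{-2\delta}$, with equality if and only if $\kappa_1^0=\kappa_2^0$.
\end{theorem}
\begin{proof}
The first two statements follow from Theorems \ref{thm:cheb} and \ref{thm:homog}. Let $\lambda=\kappa_1^0/\kappa_2^0$. Since $\sinh^2\delta=s_1+s_2+s_1s_2$, we have
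\[
R_c\kappa_1^0p^*=s_1+\lambda^{1/2}\sinh\delta,\qquad R_c\kappa_2^0p^*=s_2+\lambda^{-1/2}\sinh\delta .
\]
Therefore
\[
\rho_{SR}^{-1}=\cosh^2\delta+\sinh^2\delta+\big[(1+s_1)\lambda^{-1/2}+(1+s_2)\lambda^{1/2}\big]\sinh\delta .
\]
By the inequality of arithmetic and geometric means, the bracket is at least $2\cosh\delta$. Hence $\rho_{SR}^{-1}\ge e^{2\delta}$. Equality means $(1+s_1)s_2=(1+s_2)s_1$, that is, $s_1=s_2$.
\end{proof}

\begin{remark}
As $R_c\to\infty$, both factors are asymptotic to $1/(4s_1s_2)$. For small TCR they separate:
\[
\frac{1-\rho_{SR}}{1-e^{-2\delta}}\longrightarrow\frac{\lambda^{1/2}+\lambda^{-1/2}}2\qquad\text{as }R_c\to0 .
\]
Part of the benefit of contrast seen in the Fourier analysis thus depends on the geometry. For the test values $\kappa_1=2$, $\kappa_2=R_c=0.01$ of \cite{ZZWX} and $k_{min}=\pi$, the formulas give $\rho_{SR}\approx0.21$ and $e^{-2\delta}\approx0.61$.
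\end{remark}

\subsection{Effect of a coarse space}
Since Theorem \ref{thm:lower} provides a whole space of hard sources, it also limits two-level methods.

\begin{theorem}[Size of a coarse space]\label{thm:coarse}
Fix $n$, $B$ and $N_c$. Consider a method on the cubes that supplements $n$ iterations by at most $n+1$ corrections from a space of dimension at most $N_c$. The space may depend on the composite but not on $f$. Assume that the corrections depend linearly on $f$, and that the method is a $B$-local run whenever they all vanish. If its relative error is at most $1/2$ for every composite and source, then
\[
(N_c+1)\,n^{2d}\ge c\,(R_c\kappa_1^0)^{1-d},
\]
where $c>0$ depends only on $d$. Conversely, for a suitable $B$ such a method exists with $n=3$ and $N_c=\lfloor(R_c\kappa_1^0)^{1-d}\rfloor$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:lower} with $q=(n+1)N_c+1$. By counting dimensions, all corrections vanish for some nonzero $f\in\mathcal F$. Hence $C_dn\Delta((qn)^\beta)\ge\log2$. Put $s=R_c\kappa_1^0(qn)^\beta$. Either $s\ge1$ or $\Delta((qn)^\beta)^2\le3s$, so in both cases $s\ge(\log2)^2/(3C_d^2n^2)$. Raise this to the power $d-1$ and use $qn\le2(N_c+1)n^2$.

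For the converse, take the pair $(T_1^2,T_2^3)$ in \eqref{errS}. Its error is $-(ST_1,\mathcal HST_1)$. Apply one Galerkin correction in the span of the pairs $(v_j,\mathcal Hv_j)$, where $v_1,\dots,v_{N_c}$ are the leading eigenvectors of $S$. By \eqref{normS}, this removes the corresponding components of the error. The relative error is then at most $\mu_{N_c+1}$, which is at most $1/\pi$ by \eqref{mu}.
\end{proof}

\section{Conclusion}
For conductivities bounded only from below, the worst-case performance of stable local Schwarz methods on two cubes is governed by the single quantity $\Delta_n$. Krylov acceleration of constant Robin conditions achieves the resulting superlinear rate. A thread stitched through the interface shows that no other method in the class does better, apart from the constants in \eqref{main}. For homogeneous materials of unknown polygonal shape, Chebyshev acceleration of the Robin parameter $1/R_c$ is exactly optimal.

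Our proofs leave three questions open. The compactness argument does not say how large the internal contrast of the stitched composite must be, or how fine a mesh is needed to observe the lower bound. The constants in \eqref{main} are far apart. Finally, we do not know the optimal power of $n$ in Theorem \ref{thm:coarse}.

\end{document}
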